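\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{againcdf}{Proposition~\ref{prop:cdf}}
\newtheorem*{againfactor}{Lemma~\ref{lem:factor}}
\newtheorem*{againmain}{Proposition~\ref{prop:main}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}

\title{The intensity bound for the bounded coalescent:\\ a proof by rescaling a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded coalescent describes a genealogy whose root is known to lie within a fixed time of the present. Tang, Li and Palacios simulate it exactly by thinning, for a general effective population size trajectory. Their method rests on an inequality between two polynomials with alternating coefficients, which they prove through three inductions and a two-index recurrence. We give a proof that needs no induction. On an exponential scale, the coalescent times have a monomial density on a simplex, and the bound selects a smaller copy of that simplex. Rescaling the copy writes each polynomial as a power of $1-x$ times the expectation of a product of linear factors. Adding a lineage increases every factor, and the inequality follows. The same formula yields their factorization lemma and their comparison of individual coefficients. It also gives a dominating intensity under which every proposal is accepted with probability at least one half.
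\end{abstract}

\begin{center}\small\textbf{Keywords:}
Bounded coalescent; Change of variables; Thinning; Touchard--Riordan polynomial.
\end{center}

\section{Introduction}

The coalescent \citep{kingman1982} traces the lineages of a sample back in time and merges them in pairs until one remains. When the effective population size $N_e(t)$ varies, each pair merges at rate $1/N_e(t)$ \citep{griffiths1994}. Sometimes the time to the most recent common ancestor (TMRCA) is known to be at most $\tau$, for example because the population grew from one founder at a recorded date. Conditioning on this event gives the bounded coalescent. In \citet{carson2022}, the authors analysed this model for constant population size and showed how to simulate it without discarding whole genealogies.

In \citet{tang2026}, the authors treated variable population size and simulated the coalescent times by thinning \citep{lewis1979,ogata1981}. Thinning needs an upper bound on the conditional intensity, and that bound, their Proposition~2, is the main result proved in their paper. The argument has three stages. First, they diagonalize the generator to express the probability of meeting the bound as a polynomial. Second, they show that this polynomial has a zero of high order at $1$, using one induction on partial sums of its coefficients and another on its derivatives. Third, they convert a differential identity into a two-index recurrence for the coefficients of the quotient, prove by a further induction that these are nonnegative, and compare consecutive sample sizes.

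The first two stages have earlier counterparts. The distribution of the TMRCA appears in \citet{tavare1984}, and \citet{mohle2015} record its derivation as the law of a sum of exponential variables, which is the route we take. As \citet{tang2026} point out, the factorization is a form of the Touchard--Riordan formula for crossings of chords \citep{touchard1952,riordan1975}. That formula has a bijective proof due to \citet{penaud1995}; see also \citet{josuat2010}.

In this work, we replace the second and third stages by one affine change of variables. It expresses the quotient as an expectation whose integrand increases with the sample size. The complete argument, including the first stage, is in Appendix~\ref{app:proofs}, and it assumes no result of \citet{tang2026} and no result on chord diagrams. To ease comparison, we number statements as they do. Formula~\eqref{eq:key} and Proposition~\ref{prop:sharp} are, to our knowledge, new. Their paper also states, without proof, a theorem on integrals of Gaussian processes. It is independent of the intensity bound, and Appendix~\ref{app:gauss} supplies a short standard proof.

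\section{The model and the probability of the bound}

Consider $n$ lineages sampled at time $T_{n+1}=0$, and let $T_k$ be the time at which the number of lineages falls from $k$ to $k-1$. We assume that $N_e$ is positive and that $1/N_e$ is integrable on $[0,\tau]$. Values of $N_e$ beyond $\tau$ play no role, so we set them to $1$. Write
\[
c_j\coloneqq\frac{j(j-1)}{2},\qquad \Lambda(t)\coloneqq\int_0^t\frac{du}{N_e(u)}.
\]
Let $W_2,W_3,\ldots$ be independent exponential variables with rates $c_2,c_3,\ldots$, and put
\[
S_{j,k}\coloneqq W_j+\cdots+W_k\quad(2\le j\le k).
\]
Thus $S_{k,k}<\cdots<S_{2,k}$ are the coalescent times of $k$ lineages when $N_e=1$. The standard coalescent with trajectory $N_e$ is defined by $\Lambda(T_j)=S_{j,n}$, and the bounded coalescent is its law given $T_2\le\tau$.

The probability of this event involves the polynomials
\[
f_k(x)\coloneqq\sum_{j=1}^k r_{j,k}\,x^{c_j},\qquad
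r_{j,k}\coloneqq(-1)^{j-1}(2j-1)\frac{k!\,(k-1)!}{(k-j)!\,(k+j-1)!}.
\]
The first three are $f_1=1$, $f_2=1-x$ and $f_3=1-\tfrac32x+\tfrac12x^3$.

\begin{proposition}\label{prop:cdf}
For $k\ge2$ and $s\ge0$, we have $\pr(S_{2,k}\le s)=f_k(e^{-s})$. In particular, $\pr(T_2\le\tau)=f_n(e^{-\Lambda(\tau)})$.
\end{proposition}

This classical formula \citep{tavare1984} is the partial fraction expansion of a Laplace transform.

\section{The intensity of the bounded coalescent}

\subsection{Conditional probabilities and intensity}

For $0\le t\le\tau$, let $x(t)\coloneqq\exp\{\Lambda(t)-\Lambda(\tau)\}$. The difference $\Lambda(T_2)-\Lambda(T_{k+1})=S_{2,k}$ is independent of $T_{k+1}$, so Proposition~\ref{prop:cdf} has the following consequence.

\begin{corollary}\label{cor:cond}
For $k=2,\ldots,n$ and $u\le\tau$, we have $\pr(T_2\le\tau\mid T_{k+1}=u)=f_k\{x(u)\}$.
\end{corollary}

While $k$ lineages remain, the bounded coalescent therefore has intensity
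\begin{equation}\label{eq:intensity}
\lambda_k^B(t)=\frac{c_k}{N_e(t)}\,\frac{f_{k-1}\{x(t)\}}{f_k\{x(t)\}}\quad(t<\tau).
\end{equation}
This expression is due to \citet{tang2026}, and we recall its derivation in Appendix~\ref{app:intensity}. To bound the intensity, we must bound $f_{k-1}/f_k$.

\subsection{Factorization and the upper bound}

The alternating signs of the $r_{j,k}$ hide the size of this ratio. The next lemma removes them.

\begin{lemma}\label{lem:factor}
For $k\ge2$ and $x\in\mathbb{R}$, we have $f_k(x)=(1-x)^{k-1}g_k(x)$, where
\begin{equation}\label{eq:key}
g_k(x)\coloneqq\E\prod_{j=2}^k\bigl\{1+x\,(e^{S_{j,k}}-1)\bigr\}^{j-2}.
\end{equation}
The function $g_k(x)=\sum_i a_{i,k}x^i$ is a polynomial of degree $M_k=\binom{k-1}{2}$. Its coefficients $a_{0,k},\ldots,a_{M_k,k}$ are positive and, with $a_{i,k}=0$ for all other $i$, satisfy
\begin{equation}\label{eq:recursion}
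a_{i,k}=\sum_{s=1}^{k-1}(-1)^{s+1}\binom{k-1}{s}a_{i-s,k}+\sum_{j=1}^k r_{j,k}\,\mathbf{1}(c_j=i).
\end{equation}
\end{lemma}

Each factor in \eqref{eq:key} is at least $1$ when $x\ge0$. Adding a lineage delays every coalescent time and introduces further factors, so $g_{k-1}(x)\le g_k(x)$. This is the main result.

\begin{proposition}\label{prop:main}
For $k\ge3$,
\[
\frac{f_{k-1}(x)}{f_k(x)}\le\frac{1}{1-x}\quad(0\le x<1).
\]
Moreover, $a_{i,k-1}\le a_{i,k}$ for every $i$.
\end{proposition}

For $k=2$, the displayed inequality is an equality. By \eqref{eq:intensity}, we obtain the dominating intensity of \citet{tang2026}:
\[
\lambda_k^B(t)\le\lambda_k^U(t)\coloneqq\frac{c_k}{N_e(t)}\,\frac{1}{1-x(t)}\quad(k=2,\ldots,n).
\]

\begin{remark}[Three lineages]
Since $W_3$ has rate $3$, we have $\E e^{W_3}=3/2$. Formula~\eqref{eq:key} gives $g_3(x)=1+x/2$, and indeed $(1-x)^2(1+x/2)=1-\tfrac32x+\tfrac12x^3$.
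\end{remark}

\begin{remark}[The inequality without the factorization]\label{rem:clocks}
If the coefficients are not needed, the displayed inequality also follows directly from Proposition~\ref{prop:cdf}. We order the lineages, as in the lookdown construction of \citet{donnelly1996}. Give each pair of labels $i<j\le k$ an independent Poisson process of rate $1$, and at each of its points delete $j$ if both labels are still present. Only a smaller label can delete a larger one. Hence, for each $l\le k$, the labels $1,\ldots,l$ evolve on their own, and their number falls from $m$ to $m-1$ at rate $c_m$. The event $A_l$ that $2,\ldots,l$ are all deleted by time $s$ thus has probability $f_l(e^{-s})$. Let $B$ be the event that the process of the pair $\{1,k\}$ has a point in $[0,s]$. It is independent of $A_{k-1}$, and $A_{k-1}\cap B\subset A_k$ because label $1$ is never deleted. Therefore $(1-x)f_{k-1}(x)\le f_k(x)$ at $x=e^{-s}$, and at $x=0$ by continuity.
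\end{remark}

\subsection{Sampling with a tighter bound}

Under $\lambda_k^U$, a proposal at time $t$ is accepted with probability $g_{k-1}\{x(t)\}/g_k\{x(t)\}$. The integral in \eqref{eq:rescale} below gives $g_k(1)=c_2\cdots c_k/(k-1)!$, so this probability tends to $2/k$ as $t\to\tau$. Lemma~\ref{lem:factor} also provides a dominating intensity whose acceptance probability stays bounded away from zero as $k$ grows.

\begin{proposition}\label{prop:sharp}
For $k=2,\ldots,n$ and $0\le t<\tau$, let
\[
\lambda_k^*(t)\coloneqq\frac{1}{N_e(t)}\left\{c_k+(k-1)\frac{x(t)}{1-x(t)}\right\}.
\]
Then $\tfrac12\lambda_k^*(t)\le\lambda_k^B(t)\le\lambda_k^*(t)\le\lambda_k^U(t)$.
\end{proposition}

The proof is in Appendix~\ref{app:intensity}. Proposals from $\lambda_k^*$ are explicit, because
\[
\exp\left\{-\int_u^t\lambda_k^*(s)\,ds\right\}
=\left\{\frac{x(u)}{x(t)}\right\}^{c_k}\left\{\frac{1-x(t)}{1-x(u)}\right\}^{k-1}
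\]
is a product of two survival functions, each easy to invert. The thinning scheme of \citet{tang2026} then takes the following form. Start from $k=n$ and $x=e^{-\Lambda(\tau)}$, set $g_1=1$, and alternate the two steps below until $k=1$.

\begin{description}
\item[Step 1 (Proposal).] Draw independent uniform variables $U_1,U_2$ on $(0,1)$ and replace $x$ by
\[
\min\bigl\{x\,U_1^{-1/c_k},\ 1-(1-x)\,U_2^{1/(k-1)}\bigr\}.
\]
\item[Step 2 (Acceptance).] With probability
\[
\frac{\lambda_k^B}{\lambda_k^*}=\frac{k}{k-(k-2)x}\,\frac{g_{k-1}(x)}{g_k(x)},
\]
record $T_k=\Lambda^{-1}\{\Lambda(\tau)+\log x\}$ and decrease $k$ by one. In either case, keep the new value of $x$.
\end{description}

Each proposal is accepted with probability at least $1/2$. A genealogy with $n$ tips therefore needs at most $2(n-1)$ proposals on average, for every $N_e$ and $\tau$.

\section{Discussion}

The proof uses one feature of the coalescent rates: their successive differences $c_j-c_{j-1}=j-1$ are positive integers. This makes the density of the variables $e^{-S_{j,k}}$ a monomial. In the factorization, $(1-x)^{k-1}$ is then a Jacobian, and $\binom{k-1}{2}$ is the degree of the monomial.

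Proposition~\ref{prop:sharp} controls the number of proposals, and each proposal still requires two polynomial evaluations. We have not measured running times. Like \citet{tang2026}, we assume that all tips are sampled at the same time. With several sampling times the density is only piecewise monomial, and our rescaling does not apply as it stands.

\section*{Appendices}
Appendix~\ref{app:proofs} proves the main result. Appendix~\ref{app:intensity} derives the intensity and its tighter bound, and Appendix~\ref{app:gauss} treats integrals of Gaussian processes.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\begin{againcdf}
For $k\ge2$ and $s\ge0$, we have $\pr(S_{2,k}\le s)=f_k(e^{-s})$.
\end{againcdf}

\begin{proof}
Since $c_1=0$, for $z>0$ we have
\[
\int_0^\infty e^{-zs}\pr(S_{2,k}\le s)\,ds=\frac{\E e^{-zS_{2,k}}}{z}=\frac{c_2\cdots c_k}{(z+c_1)\cdots(z+c_k)}.
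\]
The poles are simple and $c_i-c_j=(i-j)(i+j-1)/2$. The coefficient of $1/(z+c_j)$ in the partial fraction expansion is therefore
\[
\frac{c_2\cdots c_k}{\prod_{i\ne j}(c_i-c_j)}
=\frac{k!\,(k-1)!}{(-1)^{j-1}(j-1)!\,(k-j)!}\cdot\frac{(2j-1)\,(j-1)!}{(k+j-1)!}
=r_{j,k}.
\]
Hence the bounded continuous functions $\pr(S_{2,k}\le s)$ and $\sum_j r_{j,k}e^{-c_js}$ have the same Laplace transform, and so they agree.
\end{proof}

The next proof uses the scale $e^{-s}$, familiar from the theory of exponential order statistics \citep{renyi1953}.

\begin{againfactor}
For $k\ge2$ and $x\in\mathbb{R}$, we have $f_k(x)=(1-x)^{k-1}g_k(x)$, where
\[
g_k(x)=\E\prod_{j=2}^k\bigl\{1+x\,(e^{S_{j,k}}-1)\bigr\}^{j-2}
\]
is a polynomial of degree $M_k=\binom{k-1}{2}$ whose coefficients are positive and satisfy \eqref{eq:recursion}.
\end{againfactor}

\begin{proof}
Because $c_j-c_{j-1}=j-1$, the joint density of $S_{2,k},\ldots,S_{k,k}$ is
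\[
\prod_{j=2}^k c_j\,e^{-c_j(s_j-s_{j+1})}=\prod_{j=2}^k c_j\,e^{-(j-1)s_j}
\quad(s_2>\cdots>s_k>s_{k+1}=0).
\]
The variables $V_j=e^{-S_{j,k}}$ thus have density $\prod_{j=2}^k c_jv_j^{\,j-2}$ on the simplex
\[
\Delta=\{0<v_2<\cdots<v_k<1\}.
\]
Let $0<x<1$. By Proposition~\ref{prop:cdf}, $f_k(x)=\pr(V_2>x)$ is the integral of this density over $\{x<v_2<\cdots<v_k<1\}$. That region is the image of $\Delta$ under the map $v_j\mapsto x+(1-x)v_j$, whose Jacobian is $(1-x)^{k-1}$. Consequently,
\begin{equation}\label{eq:rescale}
f_k(x)=(1-x)^{k-1}\int_\Delta\prod_{j=2}^k c_j\,\{v_j+x(1-v_j)\}^{j-2}\,dv.
\end{equation}
Since $0<v_j<1$, the integral is a polynomial in $x$ of degree $\sum_{j=2}^k(j-2)=M_k$, with finite positive coefficients. Both sides of \eqref{eq:rescale} are polynomials, so it holds for all real $x$. Dividing the integrand by the density leaves $\prod_j\{1+x(1/v_j-1)\}^{j-2}$, so the integral equals $g_k(x)$. Finally, equating the coefficients of $x^i$ in $f_k(x)=(1-x)^{k-1}g_k(x)$ gives \eqref{eq:recursion}.
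\end{proof}

\begin{againmain}
For $k\ge3$, we have $f_{k-1}(x)/f_k(x)\le1/(1-x)$ on $[0,1)$, and $a_{i,k-1}\le a_{i,k}$ for every $i$.
\end{againmain}

\begin{proof}
The product in \eqref{eq:key} consists of factors $1+bx$ with $b>0$. Passing from $k-1$ to $k$ increases each $b$, because $S_{j,k}=S_{j,k-1}+W_k$, and appends $k-2$ more factors of the same form. Neither operation decreases any coefficient of the product. Taking expectations gives $a_{i,k-1}\le a_{i,k}$. For $0\le x<1$, it follows that $0<g_{k-1}(x)\le g_k(x)$, and hence
\[
\frac{f_{k-1}(x)}{f_k(x)}=\frac{1}{1-x}\,\frac{g_{k-1}(x)}{g_k(x)}\le\frac{1}{1-x}.\qedhere
\]
\end{proof}

\section{The intensity and its tighter bound}\label{app:intensity}

We first derive \eqref{eq:intensity}, following \citet{tang2026}. Let $u\le t<\tau$, and condition on $T_{k+1}=u$ and $T_2\le\tau$. By the Markov property and Corollary~\ref{cor:cond}, the density and the survival function of $T_k$ at $t$ are, respectively,
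\[
\frac{c_k}{N_e(t)}\,e^{-c_k\{\Lambda(t)-\Lambda(u)\}}\,\frac{f_{k-1}\{x(t)\}}{f_k\{x(u)\}},
\qquad
e^{-c_k\{\Lambda(t)-\Lambda(u)\}}\,\frac{f_k\{x(t)\}}{f_k\{x(u)\}}.
\]
Their ratio is \eqref{eq:intensity}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The definition of $r_{j,k}$ gives $c_kr_{j,k-1}=(c_k-c_j)r_{j,k}$ for $j<k$. Thus $c_kf_{k-1}=c_kf_k-xf_k'$, an identity also used by \citet{tang2026}. With $x=x(t)$, Lemma~\ref{lem:factor} now yields
\[
N_e(t)\lambda_k^B(t)=c_k+(k-1)\frac{x}{1-x}-\frac{xg_k'(x)}{g_k(x)}.
\]
As $g_k$ has positive coefficients, $0\le xg_k'(x)/g_k(x)\le M_k\le c_k$. This proves both $\lambda_k^B\le\lambda_k^*$ and $N_e\lambda_k^B\ge(k-1)x/(1-x)$.

By Proposition~\ref{prop:cdf}, $f_k(x)$ is at most $1$ and decreases with $k$, since $S_{2,k}$ increases with $k$. Hence \eqref{eq:intensity} gives $N_e\lambda_k^B\ge c_k$. Adding the two lower bounds shows that $2\lambda_k^B\ge\lambda_k^*$. Finally, $\lambda_k^*\le\lambda_k^U$ because $k-1\le c_k$.
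\end{proof}

\section{Integrals of a Gaussian process}\label{app:gauss}

The prior of \citet{tang2026} relies on the following theorem, whose version for a single integral is in \citet{tang2024}. We make explicit the measurability needed for the integrals to be defined. The proof is the standard Gaussian Hilbert space argument \citep[see][]{janson1997}, and we claim no novelty for it.

\begin{theorem}
Let $\mathcal{X}$ be a compact space with a finite Borel measure $ds$. Let $Z$ be a jointly measurable Gaussian process on $\mathcal{X}$ with continuous mean $\mu$ and continuous covariance $K$. Take points $s_1,\ldots,s_p\in\mathcal{X}$ and measurable sets $\mathcal{X}_1,\ldots,\mathcal{X}_q\subset\mathcal{X}$, and put $I_j=\int_{\mathcal{X}_j}Z(t)\,dt$. Then $(Z(s_1),\ldots,Z(s_p),I_1,\ldots,I_q)$ is a Gaussian vector, with $\E I_j=\int_{\mathcal{X}_j}\mu(t)\,dt$ and
\[
\operatorname{cov}\{Z(s_i),I_j\}=\int_{\mathcal{X}_j}K(s_i,t)\,dt,\qquad
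\operatorname{cov}(I_i,I_j)=\int_{\mathcal{X}_i}\int_{\mathcal{X}_j}K(s,t)\,dt\,ds.
\]
\end{theorem}

\begin{proof}
After subtracting $\mu$, we may assume that $Z$ is centred. Let $H$ be the closed linear span of the variables $Z(t)$ in $L^2$. An $L^2$ limit of centred Gaussian variables is centred Gaussian, so any finitely many elements of $H$ form a centred Gaussian vector. Since $K$ is bounded, the Cauchy--Schwarz inequality and Fubini's theorem give $I_j\in L^2$ and
\[
\E(YI_j)=\int_{\mathcal{X}_j}\E\{YZ(t)\}\,dt\quad(Y\in L^2).
\]
The right side vanishes for $Y\in H^\perp$, so $I_j\in H$. Taking $Y=Z(s)$, and then $Y=I_i$, gives the covariances.
\end{proof}

\end{document}
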